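# A Short Proof of Finite Termination and the Error Bound for a Constrained Minimax Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Teo and Yan solve functional inequality constrained minimax problems by searching for the smallest zero of a smoothed auxiliary function. Their main theorem asserts that the search terminates, is monotone, and encloses the optimal value. We give a short proof based on one observation: the two current search levels cannot come arbitrarily close. We assume that Lebesgue measure has full support on the index set, that the smoothing parameter does not exceed a Slater margin, and that the auxiliary minima are attained at points where the data are uniformly Lipschitz in the index. Three unspecified details of the procedure are fixed, and the lower end of the enclosure is closed in one degenerate case. Examples show that the printed theorem needs correction.

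**Keywords**—Minimax, Semi-infinite programming, Constraint transcription, Secant method, Finite termination.

## 1. INTRODUCTION

We study the problem

$$\alpha^\star=\inf_{x\in\Im}F(x),\qquad \Im=\{x\in R^n: H(x)\le 0\},\tag{1}$$

where

$$F(x)=\max_{y\in\Omega}f(x,y),\qquad H(x)=\max_{1\le j\le k}\ \max_{y\in\Omega}h_j(x,y).$$

Here $\Omega\subset R$ is nonempty and compact, and $f,h_1,\dots,h_k$ are continuous. Fix a smoothing parameter $\varepsilon>0$. Two conditions are in force in Sections 2 and 3.

ASSUMPTION (B1). *Every nonempty relatively open subset of $\Omega$ has positive Lebesgue measure.*

ASSUMPTION (B2). *Some $x^0$ satisfies $H(x^0)\le-\varepsilon$.*

The first holds for every nondegenerate interval. The second holds for all small $\varepsilon$ under the Slater condition (A1) of Jiang, Teo and Yan [1].

The method of [1] combines the constraint transcription of [2,3] with a secant search. Its main result, Theorem 4, asserts finite termination, monotonicity and an error bound. In place of a proof, the reader is referred to two lemmas and three theorems, developed under four assumptions. None of these estimates the steps of the search, and we know of no later proof.

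Root-finding on a value function is well understood for convex problems. It appears in the work of Lemaréchal, Nemirovskii and Nesterov [4], and secant versions are analysed by Aravkin et al. [5] and by Deng, Lan and Lin [6]. Closest to our argument is the observation in [6, Section 3.2] that the Lipschitz bound makes a secant step at least as long as a fixed-point step. In those works, convexity keeps the secant iterates from passing the root. The search in [1] can pass it and must then retreat.

In this paper, we show that the same Lipschitz bound also controls the retreats. The whole theorem then follows from one elementary lemma and a lower bound on the search gap. The proof uses no derivatives, convexity, compactness of $\Im$, inner approximation of $\Im$, or information about the order of the zero. Assumptions (A3) and (A4) of [1] are not needed.

Theorem 4 of [1] is false if read literally, so we prove all three parts in corrected form. Besides (B1) and (B2), we need the slope bound (A2) of [1] at the auxiliary minimizers. It is applied there in [1, Lemma 2], although it is stated only on $\Im$. The strict lower bound also has one exceptional case. Section 4 shows that none of these corrections can simply be omitted.

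## 2. THE APPROXIMATE PROBLEM

Following [1,3], put

$$g(t)=\begin{cases}0,&t\le-\varepsilon,\\ (t+\varepsilon)^2/(4\varepsilon),&-\varepsilon<t\le\varepsilon,\\ t,&t>\varepsilon.\end{cases}$$

This function is nonnegative, nondecreasing and 1-Lipschitz, and $g(t)<g(0)=\varepsilon/4$ for $t<0$.

The *residuals* at $(x,\alpha)$ are the $k+1$ functions $f(x,\cdot)-\alpha$ and $h_j(x,\cdot)$ on $\Omega$. Define

$$\Phi(x,\alpha)=\int_\Omega\Big[g(f(x,y)-\alpha)+\sum_{j=1}^k g(h_j(x,y))\Big]dy,\qquad J(\alpha)=\min_{x\in R^n}\Phi(x,\alpha).$$

As in [1], the minimum is assumed to be attained, and $x(\alpha)$ denotes the minimizer selected. Write $|\Omega|$ for the measure of $\Omega$, and set

$$\beta=F(x^0)+\varepsilon,\qquad T=\frac{(k+1)\varepsilon}{4}|\Omega|.$$

LEMMA 1.

(a) *$J(\alpha)=0$ for $\alpha\ge\beta$, and*

$$0\le J(a)-J(b)\le|\Omega|(b-a)\qquad\text{for }a\le b.\tag{2}$$

(b) *For each $M>0$ there is a $\tau>0$ with the following property. If the residuals at $(x,\alpha)$ are $M$-Lipschitz and $\Phi(x,\alpha)<\tau$, then they are all negative on $\Omega$.*

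(c) *$J(\alpha)<T$ for $\alpha>\alpha^\star$.*

PROOF. (a) For $\alpha\ge\beta$, all residuals at $(x^0,\alpha)$ are at most $-\varepsilon$, so $\Phi(x^0,\alpha)=0$. For every $x$ we have $\Phi(x,b)\le\Phi(x,a)\le\Phi(x,b)+|\Omega|(b-a)$. Minimizing over $x$ gives (2).

(b) Take

$$\tau=\min_{z\in\Omega}\int_\Omega g(-M|y-z|)\,dy.$$

The integral is continuous in $z$ and positive by (B1), so $\tau>0$. A residual that is nonnegative at $z$ is at least $-M|y-z|$ at every $y$, which forces $\Phi(x,\alpha)\ge\tau$.

(c) Choose $x\in\Im$ with $F(x)<\alpha$. In the integrand of $\Phi(x,\alpha)$, the first term is less than $\varepsilon/4$ and each other term is at most $\varepsilon/4$. ∎

Part (b) is the feasibility principle of [2] and [1, Lemma 2], with a single comparison in place of the neighbourhood calculation. Part (c) is the argument of [1, Theorem 3].

## 3. THE COMPUTATIONAL PROCEDURE

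We write $a,b$ for the levels called $\alpha_1,\alpha_2$ in [1], and put $c=0.618$.

**Computational Procedure**

STEP 0. Take $\delta>0$ and $a<b$ with $J(a)>0$. Then repeatedly carry out whichever of Steps 1–3 applies.

STEP 1 (retreat). If $J(b)=0$, replace $b$ by $a+c(b-a)$.

STEP 2 (advance). If $J(b)\ge\delta$, replace $(a,b)$ by $(b,b+s)$, where

$$s=\frac{b-a}{(J(a)/J(b))^{1/2}-1}.\tag{3}$$

STEP 3 (test). If $0<J(b)<\delta$, stop provided that $H(x(b))\le0$ and $F(x(b))\le b$. If this test fails, decrease $\delta$.

REMARK 1. We settle three details left open in [1].

- A retreat keeps $a$. Moving $a$ to the overshooting level would contradict the monotonicity asserted there.
- The tolerance is decreased along a positive sequence tending to zero, for instance by halving.
- If $J(a)=J(b)$, then (3) is undefined, and we take $s=J(b)/|\Omega|$. A similar fallback is used in [6].

The starting levels in [1] have the form $\min_{x\in\Im}f(x,y)$, so $a\le\alpha^\star$. They are admissible in Step 0. Indeed, by (B1), $J(a)=0$ would make every residual at $(x(a),a)$ at most $-\varepsilon$, giving $\alpha^\star\le a-\varepsilon$. Thus the preliminary reduction of $\varepsilon$ in [1] is never triggered.

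ASSUMPTION (B3). *There is an $M>0$ such that the residuals at $(x(b),b)$ are $M$-Lipschitz for every level $b$ tested in Step 3.*

For continuously differentiable data on an interval, this holds whenever the tested minimizers stay bounded, or the $y$-derivatives are globally bounded. The procedure does not need to know $M$.

THEOREM 1. *Assume (B1)–(B3) and the conventions of Remark 1.*

(a) *The procedure stops after finitely many steps.*

(b) *Let $a_1,\dots,a_{L-1}$ be the successive values of $a$, and let $a_L$ be the final value of $b$. Then*

$$a_1<\dots<a_L,\qquad J(a_1)\ge\dots\ge J(a_L)>0.$$

(c) *The output $x^L=x(a_L)$ is feasible. For every $i$ with $J(a_i)\ge T$,*

$$a_i\le\alpha^\star\le F(x^L)\le a_L.\tag{4}$$

*Moreover, $\alpha^\star\in(a_i,a_L]$, unless $J(a_i)=T$ and all residuals at $(x^\star,\alpha^\star)$ vanish identically for every optimal $x^\star$.*

PROOF. Every step preserves $a<b$ and $J(a)>0$. In particular, $a<\beta$ throughout.

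(a) By Lemma 1(b), a test can fail only if $\tau\le J(b)<\delta$. Hence $\delta$ is decreased only finitely often. Let $\eta>0$ be the smaller of its last value and $J(a_1)$. Then $J(a)\ge\eta$ throughout.

We claim that after every retreat or advance,

$$b-a\ge\gamma:=c\eta/|\Omega|.\tag{5}$$

In a retreat $J(b)=0$, so by (2) the new gap is

$$c(b-a)\ge cJ(a)/|\Omega|\ge\gamma.$$

In an advance with $J(a)>J(b)$, again by (2), the new gap is

$$s\ge\frac{b-a}{J(a)/J(b)-1}=J(b)\,\frac{b-a}{J(a)-J(b)}\ge\frac{J(b)}{|\Omega|}\ge\gamma.$$

If $J(a)=J(b)$, then $s=J(b)/|\Omega|\ge\gamma$ by definition. This proves (5).

Every advance after the first therefore raises $a$ by at least $\gamma$. Since $a<\beta$, there are finitely many advances. Once they have ended, each retreat multiplies the gap by $c<1$, and (5) allows this only finitely often. So the procedure stops.

(b) This follows from $a<b$, (2) and the condition of Step 3.

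(c) The final test gives $x^L\in\Im$ and $\alpha^\star\le F(x^L)\le a_L$. Lemma 1(c) gives $a_i\le\alpha^\star$.

Suppose that $a_i=\alpha^\star$. Lemma 1(c) and the continuity of $J$ give $J(a_i)=T$. For an optimal $x^\star$, the residuals at $(x^\star,\alpha^\star)$ are nonpositive, yet $\Phi(x^\star,\alpha^\star)\ge T$. They therefore vanish almost everywhere, and by (B1) everywhere. ∎

REMARK 2. The same proof covers the variant in [1] that omits the square root in (3). Also, the values $J(a_i)$ decrease strictly if at least one advance occurs and (3) is always defined. In that case each advance has $J(a)>J(b)$, and at termination $J(a_L)<\delta\le J(a_{L-1})$.

The proof of the main theorem is complete. The next statement recovers Theorems 2, 1 and 5 of [1], in that order, with their hypotheses made explicit. The lower bound in (a) replaces the printed bound $\alpha_\varepsilon\le\alpha$, which Example 3 refutes. For $r>0$, put

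$$\alpha_r=\inf\{F(x):H(x)<-r\}\ge\alpha^\star.$$

COROLLARY 1.

(a) *Let $\Omega$ be an interval with $|\Omega|\ge\varepsilon/(2M)$, and let the residuals at $(x(\alpha),\alpha)$ be $M$-Lipschitz. If $0<J(\alpha)<\varepsilon^2/(32M)$, then*

$$\alpha_{\varepsilon/4}+\varepsilon/4<\alpha\le\alpha_\varepsilon+\varepsilon.$$

(b) *If $\{H<0\}$ is dense in $\Im$, which is how (A4) is used in [1], then $\alpha_\varepsilon\downarrow\alpha^\star$ as $\varepsilon\downarrow0$.*

(c) *Suppose that this density holds and that Theorem 1 applies for every small $\varepsilon$. Then $a_L\to\alpha^\star$ as $\varepsilon\downarrow0$. If, in addition, $\Im$ is compact and (1) has a unique solution $x^\star$, then $x^L\to x^\star$.*

PROOF. If $\alpha>\alpha_\varepsilon+\varepsilon$, some $x$ makes every residual at most $-\varepsilon$. Hence

$$J(\alpha)>0\quad\Longrightarrow\quad\alpha\le\alpha_\varepsilon+\varepsilon.\tag{6}$$

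(a) The upper bound is (6). Suppose that a residual at $(x(\alpha),\alpha)$ is at least $-\varepsilon/4$ at some $z$. Let $\ell$ be the distance from $z$ to the left end of $\Omega$, and put $\psi(u)=g(-\varepsilon/4-Mu)$. Since $\psi$ is nonnegative and nonincreasing,

$$J(\alpha)\ge\int_0^{\ell}\psi+\int_0^{|\Omega|-\ell}\psi\ \ge\int_0^{|\Omega|}\psi\ \ge\int_0^{\varepsilon/(2M)}\psi=\frac{13\varepsilon^2}{384M}>\frac{\varepsilon^2}{32M}.$$

This contradicts the hypothesis. Thus $H(x(\alpha))<-\varepsilon/4$ and $F(x(\alpha))<\alpha-\varepsilon/4$, which gives the lower bound.

(b) The sets $\{H<-\varepsilon\}$ increase to $\{H<0\}$. By density and continuity, the infimum of $F$ over this set is $\alpha^\star$.

(c) By the final test and (6), $\alpha^\star\le F(x^L)\le a_L\le\alpha_\varepsilon+\varepsilon$. The right side tends to $\alpha^\star$, so every cluster point of $x^L$ is optimal. Compactness and uniqueness then give $x^L\to x^\star$. ∎

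## 4. EXAMPLES

These examples account for the differences from the statements in [1]. Assumption (B1) cannot be omitted, because a finite $\Omega$ gives $J\equiv0$ and the search cannot start. Below, $\Omega=[0,1]$, $k=1$ and $x\in R^2$. In each example the feasible set is a disc, and (A1)–(A4) of [1] hold.

EXAMPLE 1. *The exceptional case occurs, and (B2) cannot be omitted.* Let

$$f=(4y-1)x_1,\qquad h_1=|x|^2-x_1,\qquad\varepsilon\le1/4.$$

Then $\alpha^\star=0$, and the choices $y=0,1$ give the starting levels $a=-1$, $b=0$. Assumption (B2) holds at $(1/2,0)$. Assumption (B3) holds because $g(h_1)\le J(-1)$ confines the tested minimizers to a bounded set.

The tangent inequality $g(t)\ge\varepsilon/4+t/2$ yields

$$\Phi(x,0)\ge\varepsilon/2+|x|^2/2,$$

with equality at $x=0$. So $J(0)=\varepsilon/2=T$. For $\delta\le T$, the first step is an advance, and $a_2=0$. By Lemma 1(c), $J(a_3)<T$. Theorem 4(c) of [1] would now give $0\in(0,a_L]$.

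If instead $\varepsilon=1$, then $h_1\ge-1/4$ gives $J\ge9/64$ at every level. With $\delta\le9/64$, the test is never reached.

EXAMPLE 2. *A slope bound on $\Im$ alone does not ensure termination.* Let $\varepsilon=1/2$, $t=|x|^2$, and

$$f=y-\varphi(t),\qquad\varphi(t)=\frac{\max(t-1,0)^2}{1+t^3},\qquad h_1=te^{-t^3y}-1.$$

Then $\Im=\{t\le1\}$, and (B2) holds at $x=0$. Put $G(\alpha)=\int_0^1g(y-\alpha)\,dy$. Since $g(u-1)\le u$ for $u\ge0$,

$$\Phi(x,\alpha)=G(\alpha+\varphi(t))+w(t),\qquad0\le w(t)\le t^{-2}\quad(t>0).$$

For $\alpha\ge3/2$ we have $J(\alpha)=\Phi(0,\alpha)=0$.

For $\alpha<3/2$ we have $G'(\alpha)<0$. As $\varphi(t)\sim1/t$, the value $\Phi(x,\alpha)$ is below $G(\alpha)$ for large $t$, and tends to $G(\alpha)$ as $t\to\infty$. On $\Im$ it is at least $G(\alpha)$. The minimum is therefore attained, and only at infeasible points. Every test fails.

EXAMPLE 3. *The lower bound of [1, Theorem 2] fails.* Let

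$$f=10x_1+y,\qquad h_1=|x|^2-x_1,\qquad\varepsilon=0.1,\qquad M=1,\qquad\alpha=2.1.$$

Evaluation at $x=(0.1,0)$ gives $J(\alpha)\le1/4000<\varepsilon^2/(32M)$. The minimum is attained by coercivity. It is positive, because a zero would require both $x_1\le0.1$ and $x_1\ge0.1+|x|^2$. Nevertheless, $\alpha_\varepsilon=6-\sqrt{15}>2.1$.

## 5. CONCLUSION

Under (B1)–(B3), with attained auxiliary minima and the conventions of Remark 1, the procedure of Jiang, Teo and Yan stops at a feasible point and satisfies the error bound (4). Termination follows because the Lipschitz inequality (2) keeps the search gap bounded away from zero in both advances and retreats. The error bound needs only the final test and an evaluation of $\Phi$ at a feasible point.
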